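# THE PRICE OF ORTHOGONALITY: SHARP GENERALIZATION BOUNDS FOR ORTHOGONAL SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OrthoSAM trains an $m\times n$ weight matrix against its worst scaled semi-orthogonal perturbation. Its generalization bound, however, contains an additive term $\gamma\rho$, the Lipschitz constant times the radius, which no amount of data reduces. Classical chaining avoids this term but pays $\log\gamma$ in all $mn$ directions. In this work, we prove a stronger bound under the same assumptions. For the population loss averaged over orthogonal perturbations, it pays $\log\gamma$ in only $n(n+1)/2-1$ directions, the **codimension** of the neighborhood. A matching lower bound identifies the rate and its leading constant. The same rate holds at the unperturbed weights under the analogue of the condition used for SAM, and we show that this condition cannot simply be dropped. Finally, for the smallest population loss in the neighborhood, $\gamma$ leaves the $N^{-1/2}$ term altogether when $m>n$. This fails for square matrices of size at least three.

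## 1 INTRODUCTION

Overparameterized networks can fit a training set in many ways, and these solutions generalize very differently. One way to choose among them is to ask that the training loss stay low when the weights are perturbed. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) does so over a Euclidean ball and is supported by a PAC-Bayes bound.

OrthoSAM (Anonymous, 2026) restricts the perturbation of each weight matrix to multiples of matrices with orthonormal columns. This neighborhood has volume zero, so the usual PAC-Bayes posteriors do not fit inside it. The existing analysis spreads a Gaussian over the whole ball and returns to the neighborhood by Lipschitz continuity. The resulting error does not decay with the sample size, and the argument uses no property of orthogonality.

We ask what a low training loss on the orthogonal neighborhood actually certifies. Our approach contracts a ball onto the neighborhood and tracks the volume lost along the way. Our contributions are:

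- We prove a generalization bound that implies the OrthoSAM bound and whose logarithmic dependence on the Lipschitz constant is governed by the codimension of the neighborhood (Theorem 4.1).
- We prove a matching lower bound, including the leading constant. We also show that, with no condition on the population loss, the neighborhood gives no worst-case gain in rate at the unperturbed weights (Theorem 4.3).
- We use the intersections of nearby neighborhoods to prove a bound for $m>n$ whose leading term is free of the Lipschitz constant. No such bound exists for $m=n\ge3$ (Theorem 4.4 and Proposition 4.5).

## 2 RELATED WORK

**Matrix-Aware Sharpness.** Following Muon (Jordan et al., 2024), several methods bring matrix geometry into SAM. Zhong et al. (2026) evaluate spectral perturbations empirically, while Geetika et al. (2026) and Zhai et al. (2026) analyze convergence. The closest result to ours is Theorem 4.1 of Anonymous (2026), recalled in Section 3. We know of no earlier lower bound for this neighborhood.

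**Chaining and PAC-Bayes.** For $\gamma$-Lipschitz losses in $[0,L]$ on a ball of radius $R$ in $\mathbb R^k$, the entropy integral (Dudley, 1967) gives a gap of order $L\sqrt{k\log(2+\gamma R/L)/N}$. Audibert & Bousquet (2007) combine chaining with PAC-Bayes. Miyaguchi (2019) integrates PAC-Bayes bounds along a flow of posteriors, and Chu & Raginsky (2023) chain in the space of measures. Amit et al. (2022) use concentration of gradients, and Viallard et al. (2024) interpolate between KL and Wasserstein bounds. We take the principle of transporting a posterior from this line of work. Our additions are the path adapted to orthogonality, its Jacobian estimate, and the proof of optimality.

**Max–Min Statistics.** The proof of Theorem 4.4 uses Lindeberg replacement (see Chatterjee, 2006) and the smooth max–min function used by Peccati & Turchi (2021) and Chen et al. (2024). We apply these tools to compare an empirical process with its own negative.

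## 3 THE ORTHOSAM BOUND

Let $\theta\in\mathbb R^{m\times n}$ with $m\ge n$, and put $k=mn$. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Given $S=(z_1,\dots,z_N)\sim\mathcal D^N$, let $\mathcal L_S(\theta)=\frac1N\sum_i\ell(\theta;z_i)$ and $\mathcal L_{\mathcal D}(\theta)=\mathbb E\,\ell(\theta;z)$. We keep the assumptions of Anonymous (2026) throughout.

(A1) **Boundedness.** The loss $\ell$ is measurable with values in $[0,L]$.

(A2) **Lipschitz Continuity.** $\mathcal L_{\mathcal D}$ is $\gamma$-Lipschitz, and $\mathcal L_S$ is almost surely $\gamma$-Lipschitz.

Let $\mathcal C=\{X:X^\top X=\alpha I_n\text{ for some }\alpha\ge0\}$. For a fixed $\rho>0$, define

$$\mathcal N_\rho(\theta)=\{\theta+X:X\in\mathcal C,\ \|X\|\le\rho\},\qquad \mathcal L_S^{\max}(\theta)=\max_{w\in\mathcal N_\rho(\theta)}\mathcal L_S(w).$$

**Bound of Anonymous (2026, Theorem 4.1).** *With probability at least $1-\delta$, for all $\theta$,*

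$$\mathcal L_{\mathcal D}(\theta)\le\mathcal L_S^{\max}(\theta)+\frac{4L}{\sqrt N}\left[\sqrt{k\log\Big(1+\frac{\|\theta\|^2}{\rho^2}\Big(1+\sqrt{\tfrac{\log N}{k}}\Big)^2\Big)}+2\sqrt{\log\frac{N+k}\delta}+1\right]+\gamma\rho.\tag{1}$$

**Limitation of the Bound.** If $\gamma\rho\ge L$, then (1) is vacuous for every $N$. Chaining gives a vanishing bound in this regime, but ignores the neighborhood and pays $k\log(\gamma\rho/L)$ on top of $k\log(R/\rho)$. We aim to improve on both.

## 4 METHODOLOGY

The cone $\mathcal C$ has codimension

$$d=\frac{n(n+1)}2-1,$$

which does not depend on $m$. For a full-rank matrix with thin SVD $G=U\Sigma V^\top$, set

$$\Pi(G)=\frac{\|G\|_*}{n}\,UV^\top\in\mathcal C.$$

Then $\|G\|/\sqrt n\le\|\Pi(G)\|\le\|G\|$. Take $G$ uniform on the unit Frobenius ball and define

$$\mathcal L^r_{\mathcal D}(\theta)=\mathbb E_G\,\mathcal L_{\mathcal D}(\theta+r\Pi(G)),\qquad \mathcal L^r_S(\theta)=\mathbb E_G\,\mathcal L_S(\theta+r\Pi(G)).$$

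At $r=0$ these are the unperturbed losses. For every $r\le\rho$, we have $\mathcal L_S^r\le\mathcal L_S^{\max}$. All proofs are in Appendix A.

### 4.1 THEORY DEVELOPMENT

We use the posteriors given by $\theta+r\Pi(G)+sG$ as $s$ decreases to zero. Their densities grow at most like $s^{-d}$, whereas shrinking a ball to a point gives $s^{-k}$. This yields our main bound.

**Theorem 4.1.** *Assume (A1) and (A2). Fix $r\in[0,\rho]$, $h>0$, $\eta\in(0,1]$ and $\delta\in(0,1)$, and let*

$$K=K(\theta)=\frac{k+\eta}2\log\Big(1+\frac{\|\theta\|^2}{(r+h)^2}\Big)+d\log\Big(1+\frac rh\Big)+\log\frac{12k}{\eta^2\delta}.$$

*With probability at least $1-\delta$, simultaneously for all $\theta$,*

$$\mathcal L^r_{\mathcal D}(\theta)\le\mathcal L_S^r(\theta)+L\sqrt{\frac{(1+\eta)K}{2N}}+\gamma h\min\Big\{2,\ 3\sqrt{\frac{K+k}N}\Big\}.\tag{2}$$

**Recovering the OrthoSAM Bound.** Take $r=0$, $h=\rho/2$ and $\eta=1$. Since $\log(1+4x)\le4\log(1+x)$,

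$$\sqrt K\le2\sqrt{k\log(1+\|\theta\|^2/\rho^2)}+\sqrt{\log(k/\delta)}+2.$$

Thus (2) implies (1), with a smaller complexity term and with $\gamma\rho$ multiplied by $\min\{1,\frac32\sqrt{(K+k)/N}\}$. The case $r=0$ is a form of classical chaining. The gain over chaining comes from $r>0$.

From now on, let $\gamma>0$ and $\lambda=L/\gamma$. Taking $r=\rho$, $h=\lambda$ and $\eta=1$ gives the following.

**Corollary 4.2.** *With probability at least $1-\delta$, simultaneously for all $\theta$,*

$$\mathcal L^\rho_{\mathcal D}(\theta)\le\mathcal L_S^{\max}(\theta)+\frac{4L}{\sqrt N}\sqrt{\frac{k+1}2\log\Big(1+\frac{\|\theta\|^2}{(\rho+\lambda)^2}\Big)+d\log\Big(1+\frac{\gamma\rho}L\Big)+k+\log\frac{12k}\delta}.\tag{3}$$

*In particular, the right-hand side bounds $\mathcal L_{\mathcal D}(\theta)$ at every $\theta$ satisfying*

$$\mathcal L_{\mathcal D}(\theta)\le\mathcal L^\rho_{\mathcal D}(\theta).\tag{4}$$

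Condition (4) says that random perturbation does not lower the population loss. Foret et al. (2021) assume the same for Gaussian noise. Since $\mathbb E\,\Pi(G)=0$, it holds everywhere if $\mathcal L_{\mathcal D}$ is convex. If $\mathcal L_{\mathcal D}$ is $\beta$-smooth, it holds up to $\beta\rho^2/2$, however rough the individual losses are.

For $\|\theta\|\asymp\rho$ and $\gamma\rho\gg L$, chaining has complexity $mn\log(\gamma\rho/L)$, while (3) has complexity $mn+n^2\log(\gamma\rho/L)$. The sufficient sample size falls by a factor of order $\min\{m/n,\log(\gamma\rho/L)\}$.

### 4.2 OPTIMALITY ANALYSIS

Fix $m,n,N,L,\gamma,\rho$ and $R>0$. For a population quantity $A(\theta)$, consider the infimum of all $\varepsilon\ge0$ such that every problem satisfying (A1) and (A2) obeys

$$\mathbb P\big(A(\theta)\le\mathcal L_S^{\max}(\theta)+\varepsilon\text{ for all }\|\theta\|\le R\big)\ge\tfrac12.$$

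We denote this infimum by $\varepsilon_{\rm pt}$, $\varepsilon_{\rm avg}$ or $\varepsilon_{\min}$ when $A(\theta)$ is $\mathcal L_{\mathcal D}(\theta)$, $\mathcal L^\rho_{\mathcal D}(\theta)$ or $\min_{\mathcal N_\rho(\theta)}\mathcal L_{\mathcal D}$, respectively. We define $\varepsilon_{\rm cond}$ like $\varepsilon_{\rm pt}$, but only over points satisfying (4). The symbol $\asymp$ hides universal constants.

**Theorem 4.3 (Optimal Rates).** *Let $u=\max\{\rho,\lambda\}$ and*

$$\Phi=k\log\frac Ru+d\log\frac u\lambda.$$

*(a) If $R\ge u$ and $\Phi\ge20k$, then $\varepsilon_{\rm cond}\asymp\varepsilon_{\rm avg}\asymp L\min\{1,\sqrt{\Phi/N}\}$.*

*(b) Along any sequence of parameters with $R\ge u$, $\Phi/k\to\infty$ and $\Phi/N\to0$, both $\varepsilon_{\rm cond}$ and $\varepsilon_{\rm avg}$ equal*

$$(1+o(1))\,L\sqrt{\frac{\Phi}{2N}}.$$

*(c) If $n\ge2$ and $R\ge30\lambda$, then for every $\rho$, $\varepsilon_{\rm pt}\asymp L\min\{1,\sqrt{k\log(R/\lambda)/N}\}$.*

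When $\gamma\rho\ge L$, we have $\Phi=k\log(R/\rho)+d\log(\gamma\rho/L)$, and part (b) shows that both coefficients are exact. Part (c) shows that some condition such as (4) is needed to beat the chaining rate at the unperturbed weights.

### 4.3 RECTANGULAR AND SQUARE MATRICES

The dependence on $\gamma$ weakens further if we bound the smallest population loss in the neighborhood. When $m>n$, any two nearby neighborhoods meet. The deviation $\mathcal L_{\mathcal D}-\mathcal L_S$ therefore cannot be positive on all of one and negative on all of another. Since its law is nearly symmetric, it is unlikely to be large on an entire neighborhood.

**Theorem 4.4.** *Assume (A1), (A2) and $m>n$. Fix $R>0$ and let $\Lambda=k\log(3+2N\gamma\rho/L)$. With probability at least $1-\delta$, simultaneously for all $\|\theta\|\le R$,*

$$\min_{\mathcal N_\rho(\theta)}\mathcal L_{\mathcal D}\le\mathcal L_S^{\max}(\theta)+L\sqrt{\frac{k\log(12+24R/\rho)+\log(1/\delta)}{2N}}+5L\Big(\frac\Lambda N\Big)^{2/3}.\tag{5}$$

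Read as a bound on $\mathcal L_{\mathcal D}(\theta)$, this replaces $\gamma\rho$ by the actual drop $\mathcal L_{\mathcal D}(\theta)-\min_{\mathcal N_\rho(\theta)}\mathcal L_{\mathcal D}$, which is never larger. The constant $\gamma$ appears only in a logarithm in the lower-order term.

**Proposition 4.5.** *(a) If $\rho\ge\lambda$, $R/\rho\to\infty$ and $k\log(R/\rho)/N\to0$, then $\varepsilon_{\min}\ge(1-o(1))L\sqrt{k\log(R/\rho)/(2N)}$.*

*(b) For fixed $m=n\ge3$, $R$, $\rho$ and $L$, we have $\lim_{\gamma\to\infty}\liminf_{N\to\infty}\sqrt N\,\varepsilon_{\min}=\infty$.*

So the leading term of (5) is sharp, and (5) does not extend to square matrices of size at least three.

## 5 CONCLUSION

We strengthened the OrthoSAM generalization bound and determined how the Lipschitz constant must enter it. In the $N^{-1/2}$ term, the coefficient of $\log\gamma$ is of order $mn$ for the population loss at the center when $n\ge2$. It is exactly the codimension for the average over the neighborhood. For the minimum over the neighborhood, it is zero when $m>n$.

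## A ALL PROOFS

Let $v_k$ be the volume of the unit Frobenius ball. Write $\mathrm{St}=\{U\in\mathbb R^{m\times n}:U^\top U=I_n\}$, $\operatorname{sym}(A)=(A+A^\top)/2$ and $Z=\mathcal L_{\mathcal D}-\mathcal L_S$. We use three standard facts.

- **(F1) Bounded differences.** Suppose changing one sample changes $X$ by at most $c$. Then $Y=2(X-\mathbb EX)/(c\sqrt N)$ satisfies $\mathbb Ee^{tY}\le e^{t^2/2}$ for all real $t$. Consequently, $\mathbb P(Y>y)\le e^{-y^2/2}$ for $y\ge0$, and $\mathbb Ee^{tY^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$.
- **(F2) Change of measure.** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.
- **(F3) Volume comparison.** In a $q$-dimensional normed space, an $\epsilon$-separated subset of a ball of radius $R$ has at most $(1+2R/\epsilon)^q$ points. A maximal one is an $\epsilon$-net and has at least $(R/\epsilon)^q$ points.

**Reduction to Lipschitz Sample Losses.** Fix $w,w'$. If $\ell(w;z)-\ell(w';z)>\gamma\|w-w'\|$ had positive probability, then with positive probability all $N$ samples would satisfy it, contradicting (A2). So for almost every $z$, $\ell(\cdot;z)$ is $\gamma$-Lipschitz on the rational matrices. Replace it by its continuous extension, and by zero for the exceptional $z$. By continuity, $\mathcal L_{\mathcal D}$ is unchanged and $\mathcal L_S$ is almost surely unchanged. We may therefore assume that every $\ell(\cdot;z)$ is $\gamma$-Lipschitz.

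### A.1 PROOF OF THEOREM 4.1

**Lemma A.1.** *For $r\ge0$ and $s>0$, the random matrix $r\Pi(G)+sG$ has a density bounded by $[v_k\,s^d(r+s)^{k-d}]^{-1}$.*

*Proof.* On the open set of full-rank matrices, $\Pi$ is smooth and is the gradient of the convex function $\|G\|_*^2/(2n)$. Hence $T=r\Pi+s\,\mathrm{Id}$ satisfies $\langle T(G)-T(G'),G-G'\rangle\ge s\|G-G'\|^2$ and is injective. It suffices to show that $\det DT\ge s^d(r+s)^{k-d}$.

By orthogonal equivariance, take $G=J\Sigma$, where $J=\binom{I_n}{0}$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Let $\bar\sigma$ be the mean singular value. Differentiate the polar decomposition $G=OH$ in a direction $E$ to get $E=\dot O\Sigma+J\dot H$. Here $\dot H$ is symmetric and the top block of $\dot O$ is antisymmetric. Therefore

$$\dot O_{ij}=\frac{E_{ij}-E_{ji}}{\sigma_i+\sigma_j}\quad(i\le n),\qquad \dot O_{ij}=\frac{E_{ij}}{\sigma_j}\quad(i>n),$$

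and $D\Pi[E]=\frac1n\operatorname{tr}(J^\top E)J+\bar\sigma\dot O$. The eigenvalues of $D\Pi$ are thus:

| Directions | Eigenvalue | Multiplicity |
|---|---|---|
| symmetric traceless top block | $0$ | $d$ |
| $J$ | $1$ | $1$ |
| $e_ie_j^\top-e_je_i^\top$ in the top block | $2\bar\sigma/(\sigma_i+\sigma_j)$ | $1$ for each $i<j$ |
| column $j$ of the bottom block | $\bar\sigma/\sigma_j$ | $m-n$ for each $j$ |

Let $x_1,\dots,x_{k-d}$ be the reciprocals of the nonzero eigenvalues. They average to one within each nonempty group, and hence overall. The function $x\mapsto\log(s+r/x)$ has second derivative $x^{-2}-(x+r/s)^{-2}\ge0$. Jensen's inequality gives

$$\det DT=s^d\prod_{i=1}^{k-d}(s+r/x_i)\ge s^d(r+s)^{k-d}.\qquad\square$$

*Proof of Theorem 4.1.* Put $\tau=r+h$. For $0\le s\le h$, let $Q_s$ be the law of $W_s=\theta+r\Pi(G)+sG$. We must bound $\mathbb E_GZ(W_0)$.

**Bounding the KL Term.** Let the prior $P$ have density

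$$p(w)=\frac{\eta\,\tau^\eta}{k v_k\,\|w\|^{k-1}(\tau+\|w\|)^{1+\eta}},$$

which integrates to one in polar coordinates. The matrix $W_s-\theta$ has mean zero and norm at most $\tau$. So $\mathbb E\|W_s\|\le b:=\sqrt{\|\theta\|^2+\tau^2}$. Since $-\log p$ is concave and increasing in $\|w\|$, and $\tau\le b$,

$$\mathbb E[-\log p(W_s)]\le\log\frac{4kv_k}\eta+k\log\tau+(k+\eta)\log\frac b\tau.$$

Combine this with Lemma A.1 and the inequality $\tau/(r+s)\le h/s$. For $0<s\le h$, we obtain

$$\mathrm{KL}(Q_s\|P)\le(k+\eta)\log\frac b\tau+d\log\frac\tau h+\log\frac{4k}\eta+k\log\frac hs.\tag{6}$$

**Controlling Values and Gradients.** By Rademacher's theorem and Fubini's theorem, for almost every $w$ the gradient $\nabla\ell(w;z)$ exists for almost every $z$. At such $w$, its mean is $\nabla\mathcal L_{\mathcal D}(w)$ by dominated convergence, so $\mathbb E_S\|\nabla Z(w)\|\le\gamma/\sqrt N$. Fact (F1) applies to

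$$Y_1(w)=\frac{2\sqrt N}LZ(w),\qquad Y_2(w)=\frac{\sqrt N}\gamma\big(\|\nabla Z(w)\|-\mathbb E_S\|\nabla Z(w)\|\big),$$

where we set $Y_2=0$ if $\gamma=0$. It gives $\mathbb E_S\mathbb E_P\exp\{Y_i^2/(2+2\eta)\}\le\sqrt{2/\eta}$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_P\exp\{Y_i^2/(2+2\eta)\}\le\frac3{\eta\delta}\qquad(i=1,2).$$

This event does not depend on $\theta$ or $s$. On it, (F2) and (6) give

$$\mathbb E_{Q_s}Y_i^2\le2(1+\eta)\big(K+k\log(h/s)\big).$$

Consequently,

$$\mathbb E_{Q_h}Z\le L\sqrt{\frac{(1+\eta)K}{2N}},\qquad \mathbb E_{Q_s}\|\nabla Z\|\le\frac\gamma{\sqrt N}\Big(1+2\sqrt{K+k\log(h/s)}\Big).\tag{7}$$

**Completing the Proof.** Each $Q_s$ with $s>0$ has a density, so $Z$ is differentiable at $W_s$ for almost every $(s,G)$. The map $s\mapsto Z(W_s)$ is Lipschitz, and $\|\partial_sW_s\|\le1$. Hence

$$\mathbb E_GZ(W_0)\le\mathbb E_{Q_h}Z+\int_0^h\mathbb E_{Q_s}\|\nabla Z\|\,ds.$$

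The integral is at most $2\gamma h$. By (7), Jensen's inequality and $\int_0^h\log(h/s)\,ds=h$, it is also at most

$$\frac{\gamma h}{\sqrt N}\big(1+2\sqrt{K+k}\big)\le3\gamma h\sqrt{\frac{K+k}N}.$$

This proves (2). $\square$

### A.2 PROOF OF THEOREM 4.3

Given centers $\theta_1,\dots,\theta_M$, write $\mathcal N_j=\mathcal N_\rho(\theta_j)$. Call functions $\varphi_j:\mathbb R^{m\times n}\to[0,1]$ *admissible* if they are $1/\lambda$-Lipschitz, the sets $\{\varphi_j>0\}$ are pairwise disjoint, and $\varphi_i=0$ on $\mathcal N_j$ for $i\ne j$.

For $\log M\ge2$, let $a_M$ be the largest $a\in[0,1/4]$ with

$$\frac{2Na^2}{1-4a^2}+5a\sqrt N+1\le\log M.$$

Direct substitution shows that

$$a_M\ge\min\Big\{\frac14,\frac1{10}\sqrt{\frac{\log M}N}\Big\},\qquad a_M\sim\sqrt{\frac{\log M}{2N}}\ \text{ if }M\to\infty\text{ and }\frac{\log M}N\to0.\tag{8}$$

**Lemma A.2.** *For admissible $\varphi_1,\dots,\varphi_M$ with $\log M\ge2$, there is a problem satisfying (A1) and (A2) with $\mathcal L_{\mathcal D}=L/2+a_ML\varphi_j$ on each $\mathcal N_j$, such that with probability greater than $1/2$ some $j$ has $\mathcal L_S^{\max}(\theta_j)\le L/2$.*

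*Proof.* Put $a=a_M$. Let $z\in\{0,1\}^M$ have independent Bernoulli$(1/2+a)$ coordinates $z^{(j)}$, and set

$$\ell(w;z)=\frac L2+L\sum_j\Big(z^{(j)}-\frac12\Big)\varphi_j(w).$$

At most one term is nonzero at each point, so $\ell\in[0,L]$. At most two terms enter a difference, so $\ell(\cdot;z)$ is $\gamma$-Lipschitz.

Let $X_j$ count the ones in coordinate $j$ of the sample. If $X_j\le N/2$, then $\mathcal L_S\le L/2$ on $\mathcal N_j$. For a fair coin, symmetry and Chebyshev's inequality give the interval $[N/2-\sqrt N,N/2]$ probability at least $3/8$. On this interval, the likelihood ratio of the biased coin to the fair coin is at least

$$(1-4a^2)^{N/2}\Big(\frac{1-2a}{1+2a}\Big)^{\sqrt N}\ge\exp\Big(-\frac{2Na^2}{1-4a^2}-5a\sqrt N\Big)\ge\frac eM.$$

The $X_j$ are independent, so all of them exceed $N/2$ with probability at most $e^{-3e/8}<1/2$. $\square$

We also need a covering estimate of the kind proved by Szarek (1998).

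**Lemma A.3.** *For $u\ge\lambda$, the set $\mathcal N_u(0)$ is covered by at most $25^k(u/\lambda)^{k-d}$ Frobenius balls of radius $2\lambda$.*

*Proof.* Put $\epsilon=\lambda/u$. By (F3), at most $5^k$ spectral balls of radius $1/2$ with centers in $\mathrm{St}$ cover $\mathrm{St}$. Fix a center $U_0$. The linear map $\mathcal T(X)=X-U_0\operatorname{sym}(U_0^\top X)$ has range of dimension $k-d-1$.

For $U,V\in\mathrm{St}$ in this ball, $(U+V)^\top(U-V)$ is antisymmetric. Hence

$$\operatorname{sym}\big(U_0^\top(U-V)\big)=\operatorname{sym}\Big(\big(U_0-\tfrac{U+V}2\big)^\top(U-V)\Big).$$

It follows that $\|\mathcal T(U-V)\|_{\rm op}\ge\frac12\|U-V\|_{\rm op}$. Also, $\|\mathcal T(U-U_0)\|_{\rm op}\le1$. By (F3), an $\epsilon$-separated subset of $\mathrm{St}$ in this ball has at most $(5/\epsilon)^{k-d-1}$ points. So $\mathrm{St}$ has a spectral $\epsilon$-net of size at most $5^k(5/\epsilon)^{k-d-1}$.

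Each point of $\mathcal N_u(0)$ is $tU/\sqrt n$ with $0\le t\le u$ and $U\in\mathrm{St}$. Rounding $U$ to the net moves it by at most $\lambda$. So does rounding $t$ down to one of at most $2/\epsilon$ multiples of $\lambda$. $\square$

*Proof of Theorem 4.3.*

**Upper Bounds.** Clearly $\varepsilon_{\rm cond}\le\varepsilon_{\rm avg}\le L$. Apply Theorem 4.1 with $r=\rho$, $h=\eta\lambda$ and $\delta=1/2$. Since $r+h\ge\eta u$ and $R\ge u$, every $\|\theta\|\le R$ has

$$K\le K_\eta:=(1+\eta)\Phi+Ck\log(2/\eta)$$

for a universal $C$. Thus

$$\varepsilon_{\rm avg}\le L\sqrt{\frac{(1+\eta)K_\eta}{2N}}+3\eta L\sqrt{\frac{K_\eta+k}N}.$$

Taking $\eta=1$ gives the upper bound in (a). Letting $\Phi/k\to\infty$ and then $\eta\to0$ gives it in (b). For (c), use $r=0$, $h=\lambda$ and $\eta=1$.

**Choosing the Centers.** Fix $\eta\in(0,1/2]$ and set

$$\zeta=\frac\eta{2\sqrt n},\qquad q=125^ke^{-\Phi},\qquad M=\Big\lfloor\frac\zeta{8q}\Big\rfloor.$$

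We use $\eta=1/2$ in (a). In (b), we fix $\eta$ and go far enough along the sequence. In both cases,

$$2\le\Phi-9k-\log(1/\eta)\le\log M\le\Phi.\tag{9}$$

Draw $2M$ centers independently and uniformly from the ball of radius $R$. By Lemma A.3, a fixed point lies within $3\lambda$ of $\mathcal N_i$ with probability at most

$$25^k(u/\lambda)^{k-d}(5\lambda/R)^k=q.$$

Let $E_j=\bigcup_{i\ne j}\mathcal N_i$ and

$$b_j=\mathbf 1\{\operatorname{dist}(\theta_j,E_j)<3\lambda\}+\mathbb P_G\big(\operatorname{dist}(\theta_j+\rho\Pi(G),E_j)<3\lambda\big).$$

Then $\mathbb Eb_j\le4Mq\le\zeta/2$. In some realization the average of the $b_j$ is at most $\zeta/2$, so at least $M$ indices have $b_j\le\zeta<1$. Keep $M$ of these centers and redefine $E_j$ using only them. This can only decrease the $b_j$.

**Constructing the Losses.** Write $[x]_0^1$ for $x$ clipped to $[0,1]$, and define

$$\psi_j(w)=\Big[\frac{\operatorname{dist}(w,E_j)-\operatorname{dist}(w,\mathcal N_j)}{2\lambda}\Big]_0^1,\qquad \varphi_j(w)=\min\Big\{\psi_j(w),\ 1-\eta+\eta\frac{\|w-\theta_j\|}u\Big\}.$$

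These functions are $1/\lambda$-Lipschitz, and $\varphi_j(w)>0$ forces $\mathcal N_j$ to be the unique nearest neighborhood to $w$. So the $\varphi_j$ are admissible. Since $b_j<1$, we have $\varphi_j(\theta_j)=1-\eta$.

We now check (4) at each center for the problem of Lemma A.2. If $\rho<\lambda$, all of $\mathcal N_j$ is at distance at least $2\lambda$ from $E_j$, so $\varphi_j\ge1-\eta$ there. If $\rho\ge\lambda$, then $u=\rho$, and $\psi_j(\theta_j+\rho\Pi(G))=1$ with probability at least $1-\zeta$. Since $\mathbb E\|\Pi(G)\|\ge1/(2\sqrt n)$,

$$\mathbb E_G\,\varphi_j(\theta_j+\rho\Pi(G))\ge1-\eta+\eta\,\mathbb E\|\Pi(G)\|-\zeta\ge1-\eta.$$

Thus (4) holds in both cases, and Lemma A.2 gives $\varepsilon_{\rm cond}\ge(1-\eta)a_ML$.

In (a), inequality (9) gives $\log M\ge\Phi/2$, and (8) finishes the proof. In (b), it gives $\log M\sim\Phi$, so we apply (8) and let $\eta\to0$.

**The Unconditional Lower Bound.** Let $\mathcal V$ be the space of matrices supported on the first $\lfloor n/2\rfloor$ columns. Its dimension is at least $k/3$. All columns of a matrix $Y\in\mathcal C$ have equal norm. So for $X\in\mathcal V$ we have $\langle X,Y\rangle\le\|X\|\|Y\|/\sqrt2$, and hence $\|X-Y\|\ge\|X\|/\sqrt2$.

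Take as centers a maximal $3\lambda$-separated set in the radius-$R$ ball of $\mathcal V$. Then $\operatorname{dist}(\theta_i,\mathcal N_j)>\lambda$ for $i\ne j$, so the functions $\varphi_j(w)=(1-\|w-\theta_j\|/\lambda)_+$ are admissible. By (F3), $R\ge30\lambda$ and $k\ge4$,

$$\log M\ge\frac k3\log\frac R{3\lambda}\ge\frac{2k}9\log\frac R\lambda\ge2.$$

Lemma A.2 gives $\varepsilon_{\rm pt}\ge a_ML$, and (8) proves (c). $\square$

### A.3 PROOF OF THEOREM 4.4

Decompositions of the following type are studied by Li & Poon (2002). We claim no novelty for the lemma and include a proof for completeness.

**Lemma A.4.** *If $m>n$ and $\|A\|_{\rm op}\le2$, then $A=U-V$ for some $U,V\in\mathrm{St}$.*

*Proof.* The matrix $B=I_n-A^\top A/2$ has eigenvalues $1\ge\mu_1\ge\dots\ge\mu_n\ge-1$. Set $\nu_i=\nu_{i+1}=\mu_i$ for odd $i\le n$, and set $\nu_{n+1}=-1$ if $n$ is even. Then $\nu_i\ge\mu_i\ge\nu_{i+1}$ for all $i\le n$.

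By the converse interlacing theorem (Fan & Pall, 1957), these inequalities guarantee a real symmetric matrix $B'$ of size $n+1$ with eigenvalues $\nu_i$ and leading block $B$. The $\nu_i$ lie in $[-1,1]$ and come in equal pairs, apart from a possible $-1$. Using planar rotations in an eigenbasis, we can write $B'=\operatorname{sym}(O)$ with $O$ orthogonal.

Let $U_0$ and $V_0$ be the first $n$ columns of $I_{n+1}$ and $O$, padded with zeros to $m$ rows. Then

$$(U_0-V_0)^\top(U_0-V_0)=2I_n-2B=A^\top A.$$

Hence $A=Q(U_0-V_0)$ for some orthogonal $Q$. $\square$

*Proof of Theorem 4.4.* We use the norm $|X|=\sqrt n\,\|X\|_{\rm op}\ge\|X\|$.

**Dividing the Ball into Cells.** A standard Gaussian matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt m+\sqrt n$ and $\mathbb E\|\Gamma\|\ge\sqrt{2k/\pi}$. Its norm and direction are independent, so

$$\mathbb E|G|\le\frac{\mathbb E|\Gamma|}{\mathbb E\|\Gamma\|}\le\sqrt{2\pi}<3.$$

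Thus $\mathbb P(|G|\le6)\ge1/2$, and the unit $|\cdot|$-ball has volume at least $12^{-k}v_k$.

Take a maximal subset of $\{\|\theta\|\le R\}$ that is $\rho$-separated in $|\cdot|$. The open $|\cdot|$-balls of radius $\rho/2$ around its points are disjoint and lie in $\{\|\theta\|\le R+\rho/2\}$. So at most $(12+24R/\rho)^k$ closed $|\cdot|$-balls of radius $\rho$ cover $\{\|\theta\|\le R\}$. Call them cells.

**Reducing to a Symmetric Matrix.** Fix a cell. By (F3), it contains a $(\lambda/N)$-net $\theta_1,\dots,\theta_M$ in $|\cdot|$ with $\log M\le\Lambda$. Apply Lemma A.4 to $\sqrt n(\theta_j-\theta_i)/\rho$. This gives points

$$w_{ij}=w_{ji}\in\mathcal N_\rho(\theta_i)\cap\mathcal N_\rho(\theta_j)$$

that do not depend on $S$. Set $x_{ij}=Z(w_{ij})$ and $F(x)=\max_i\min_jx_{ij}$.

For $\theta$ in the cell, pick $i$ with $\|\theta-\theta_i\|\le\lambda/N$. Every point $w_{ij}+\theta-\theta_i$ lies in $\mathcal N_\rho(\theta)$, and $Z$ is $2\gamma$-Lipschitz. Therefore

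$$\min_{\mathcal N_\rho(\theta)}\mathcal L_{\mathcal D}-\mathcal L_S^{\max}(\theta)\le F(x)+\frac{2L}N.\tag{10}$$

If rows $i$ and $i'$ attain $F(x)$ and $F(-x)$, symmetry gives

$$F(x)+F(-x)\le x_{ii'}-x_{i'i}=0.\tag{11}$$

**Comparing $x$ with $-x$.** For $\beta>0$, let $g(y)=\beta^{-1}\log\sum_{i=1}^Me^{\beta y_i}$. Define $F_\beta$ by replacing the maximum in $F$ with $g$ and the minimum with $y\mapsto-g(-y)$. Then $F_\beta$ is uniformly within $\Lambda/\beta$ of $F$.

The first three derivatives of $g$ are a mean, $\beta$ times a covariance, and $\beta^2$ times a third central moment, under weights proportional to $e^{\beta y_i}$. So $Dg[a]$, $D^2g[a,b]$ and $D^3g[a,a,a]$ are bounded in absolute value by

$$\|a\|_\infty,\qquad \beta\|a\|_\infty\|b\|_\infty,\qquad 2\beta^2\|a\|_\infty^3.$$

By the chain rule, the third derivative of $F_\beta$ in a direction $v$ is at most $(2+3+2)\beta^2\|v\|_\infty^3$ in absolute value, where $\|v\|_\infty$ is the largest absolute entry.

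Write $x=\sum_{t=1}^N\xi_t$, where the $\xi_t$ are independent, centered, and satisfy $\|\xi_t\|_\infty\le L/N$. Replace $\xi_t$ by $-\xi_t$ one index at a time, expanding around the sum of the other terms. The first two moments agree, so each replacement changes $\mathbb EF_\beta$ by at most $\frac73\beta^2(L/N)^3$. With (11), this gives

$$2\,\mathbb EF(x)\le\mathbb EF(x)-\mathbb EF(-x)\le\frac{2\Lambda}\beta+\frac{7\beta^2L^3}{3N^2}.$$

Choosing $\beta=(N^2\Lambda)^{1/3}/L$ yields $\mathbb EF(x)\le\frac{13}6L(\Lambda/N)^{2/3}$.

**Completing the Proof.** Changing one sample changes $F(x)$ by at most $L/N$. By (F1) and a union bound, with probability at least $1-\delta$ every cell satisfies

$$F(x)\le\mathbb EF(x)+L\sqrt{\frac{k\log(12+24R/\rho)+\log(1/\delta)}{2N}}.$$

Since $\Lambda\ge1$, we have $2L/N\le2L(\Lambda/N)^{2/3}$. Substituting into (10) proves (5). $\square$

### A.4 PROOF OF PROPOSITION 4.5

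*Proof.* Suppose $M\ge8$ centers in the radius-$R$ ball have neighborhoods at pairwise distance at least $2\lambda$. The functions $\varphi_j=(1-\operatorname{dist}(\cdot,\mathcal N_j)/\lambda)_+$ are admissible and equal one on $\mathcal N_j$. Lemma A.2 then gives $\varepsilon_{\min}\ge a_ML$.

For (a), take a maximal $4\rho$-separated set of centers. By (F3), $\log M\sim k\log(R/\rho)$, and (8) applies.

For (b), the set $\mathcal C-\mathcal C$ is a smooth image of $\mathbb R^2\times O(n)^2$, which has dimension $n^2-n+2<n^2$. It therefore has measure zero. For any fixed $M\ge8$, independent uniform centers almost surely have pairwise disjoint neighborhoods. Fix such centers. Their neighborhoods are compact, so they are at distance at least $2L/\gamma$ for all large $\gamma$. For such $\gamma$, (8) gives

$$\liminf_{N\to\infty}\sqrt N\,\varepsilon_{\min}\ge\frac L{10}\sqrt{\log M}.$$

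Since $M$ is arbitrary, the claim follows. $\square$

## B LIMITATIONS AND FUTURE WORK

Our lower bounds are worst-case statements over bounded Lipschitz losses, so particular architectures may admit smaller gaps. Theorem 4.3(a,b) does not cover $R<\max\{\rho,\lambda\}$. For square matrices, the gain of Theorem 4.1 over chaining is only a constant factor, since $d$ is about $k/2$. We have not shown that the exponent $2/3$ in Theorem 4.4 is optimal, nor found the exact growth of $\varepsilon_{\min}$ in $\gamma$ for square matrices. Finally, like (1), our bounds use the exact maximum or average of the training loss over the neighborhood, whereas the algorithm approximates the maximum by one ascent step.
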